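\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Sharp conditions for exact boundary tracking in the Euler scheme
for Lipschitz differential inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rieger's boundary Euler method computes the boundaries of the reachable sets of the fully discrete
Euler scheme from lower-dimensional data. It requires an $L$-Lipschitz right-hand side with convex
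values, a chain-connected set and a step size $h\le 1/(4L)$, and it evaluates the right-hand side on
four layers of grid points. The present paper treats arbitrary finite sets of grid points.
If the images of single points are digitized exactly, then one layer suffices for convex values
whenever $Lh\le1$, and for arbitrary compact values whenever $Lh\le1/3$. If they are overapproximated
with tolerance $\beta$ on a grid of mesh size $\rho$, the first condition becomes $Lh+\beta/\rho\le1$,
now with two layers, and the second becomes $3Lh+\beta/\rho\le1$. Examples show that these conditions
are necessary for any algorithm that uses the same data. In fixed dimension and for fixed $Lh$, the
cost is linear in the size of the data up to logarithms, except possibly in the nonconvex limit case
$Lh=1/3$.
\end{abstract}

\section{Introduction}

We study the differential inclusion
\begin{equation} \label{odi}
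x'(t)\in F(t,x(t)),\quad x(0)\in X_0,
\end{equation}
where $X_0\subset\R^d$ is compact, and $F$ has nonempty compact values and is $L$-Lipschitz in $x$
with respect to the maximum norm. The reachable set at time $T$ consists of the points $x(T)$ attained
by solutions of \eqref{odi}. It is commonly approximated by iterating the Euler map
$\Phi(x)=x+hF(t,x)$ on a grid $\Delta_\rho=\rho\Z^d$; see \cite{DF} and \cite{BR} for error estimates.
Following \cite{R}, we admit as a \emph{discrete Euler map} every
$\Psi:\Delta_\rho\rightrightarrows\Delta_\rho$ with
\begin{equation} \label{scheme}
B_\alpha(\Phi(x))\cap\Delta_\rho\subset\Psi(x)\subset B_{\alpha+\beta}(\Phi(x)),
\qquad \alpha:=(1+Lh)\rho/2.
\end{equation}
Here $B_r$ denotes the closed $r$-neighborhood, and the tolerance $\beta\ge0$ accounts for inexact
evaluation of $F$. One time step replaces a finite set $M\subset\Delta_\rho$ by
$\Psi(M)=\bigcup_{x\in M}\Psi(x)$. This union typically covers most of its points many times,
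so one would prefer to pass directly from the boundary of $M$ to the boundary of $\Psi(M)$.

\medskip

Rieger \cite[Theorem 15]{R} proved that this is possible. His boundary Euler method stores an inner and
an outer boundary layer of $M$, evaluates $F$ on four layers, and needs only bands of grid points around
the boundaries of the individual images. The theorem assumes that $F$ has convex values, that $M$ is
chain-connected, and that
\begin{equation} \label{old}
Lh\le1/4,\qquad \beta/\rho<\min\{1-3Lh,\,(1-Lh)/2\}.
\end{equation}
Experiments in \cite[Section 5.3]{R} show that the method can fail for disconnected sets and for larger
steps. A preliminary version \cite[Theorem 8]{R} accepts disconnected sets, but has to compute full
images.

Rieger and Wawryk have since characterized the pairs of layers that are boundaries of grid sets
\cite{RW1}, and have combined boundary tracking with nonuniform discretizations \cite{RW2}.
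Their correctness result \cite[Theorem 4.8]{RW2}, the most general one known to us, allows the grid to
change between steps. It still assumes convex values, chain-connectedness and $Lh\le1/4$, and it uses
four layers.

For constant $F$, the Euler step is a Minkowski sum. Identities that express such sums through
boundaries, again under connectedness hypotheses, can be found in \cite{AFS}. The Euler scheme with
nonconvex values is analyzed in \cite{S}. It is of interest because a polytope can then be replaced by
its vertices.

\medskip

The present paper determines for which $h$ and $\beta$ the images of the boundary layers determine the
boundary of $\Psi(M)$. The positive results hold in every dimension and for every finite set $M$,
and the algorithms read only the discrete boundaries of the sets $\Psi(x)$.
\begin{itemize}
\item If $F$ has convex values and $Lh+\beta/\rho\le1$, the two stored layers suffice. If $\beta=0$,
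the inner layer suffices. The cost is that of sorting the data (Theorem \ref{thm:convex}).
\item If $F$ has arbitrary compact values and $3Lh+\beta/\rho\le1$, an explicit formula expresses
$\Psi(M)$ through the images of the inner layer (Theorem \ref{thm:cone}). For fixed $Lh<1/3$, it yields
an algorithm whose cost is linear up to logarithms. This algorithm extends to $Lh<1$ and
$Lh+\beta/\rho\le1$ if interior points are evaluated as well, which increases the number of evaluations
by a logarithmic factor (Theorem \ref{thm:fast}).
\item If $Lh+\beta/\rho>1$ in the convex case, or $3Lh+\beta/\rho>1$ in the general case, then the sets
$\Psi(x)$ at all boundary and exterior points together need not determine $\Psi(M)$
(Theorem \ref{thm:sharp}).
\end{itemize}
Each of the first two results covers the whole range \eqref{old}. The output is exactly the boundary of
$\Psi(M)$, so error estimates for the Euler scheme carry over unchanged. The actual saving depends on the
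size of the discrete boundaries, and we report no numerical experiments.

Section 2 constructs curves that lead to preimages of a given point. In Section 3 they are rounded to the
grid without leaving the discrete preimage. Section 4 treats convex values, Section 5 treats nonconvex
values, and Section 6 contains the counterexamples.

\section{Notation and analytical tools}

All distances refer to the maximum norm $|\cdot|$, and subscripts denote components, except in the unit
vectors $e_1,\ldots,e_d$. A \emph{direction} is one of the vectors $\pm e_i$. As only one time step is
considered, we suppress $t$ and write
\[G:=hF,\quad l:=Lh>0,\quad \Phi(x)=x+G(x),\quad \Phi^{-1}(y):=\{z\in\R^d:y\in\Phi(z)\}.\]
The Lipschitz condition means that for all $x,x'\in\R^d$ and $g\in G(x)$ there is $g'\in G(x')$ with
$|g-g'|\le l|x-x'|$. Convexity is assumed only where stated.

Replacing $G$ by $x\mapsto G(\rho x)/\rho$ preserves $l$ and turns $\beta$ into $\beta/\rho$.
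We therefore assume from now on that
\[\rho=1,\qquad \alpha=(1+l)/2.\]
Larger blowups than $\alpha$ are covered as well, because $x\mapsto B_r(G(x))$ is $l$-Lipschitz and has
convex values if $G$ does.

For a fixed center $x$ and $s\ge0$, let $\Pi_s$ be the componentwise projection onto the cube $B_s(x)$.
From $(\Pi_sv)_i=\min\{x_i+s,\max\{x_i-s,v_i\}\}$ we obtain
\begin{equation} \label{clamp}
|\Pi_sv-\Pi_{s'}v'|\le\max\{|s-s'|,|v-v'|\}.
\end{equation}
The following construction is Nadler's iteration \cite{N}, which is also used in
\cite[Proposition 1]{R}, confined to a growing cube.

\begin{proposition} \label{curve}
Let $l<1$, $x,y\in\R^d$ and $r\in y-\Phi(x)$. There is an $l$-Lipschitz curve $v:[0,\infty)\to\R^d$ with
$v(0)=x+r$ such that $z(s):=\Pi_sv(s)$ satisfies
\[y-v(s)\in G(z(s))\quad\text{for all } s\ge0.\]
If $s\ge|r|/(1-l)$, then $z(s)\in\Phi^{-1}(y)$.
\end{proposition}
\begin{proof}
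Fix $\tau>0$ and put $z^0:=x$ and $v^0:=x+r\in y-G(z^0)$. Define $z^{k+1}:=\Pi_{(k+1)\tau}v^k$, and
choose $v^{k+1}\in y-G(z^{k+1})$ with $|v^{k+1}-v^k|\le l|z^{k+1}-z^k|$. We have $|z^1-z^0|\le\tau$, and
\eqref{clamp} gives inductively
\[|z^{k+1}-z^k|\le\max\{\tau,|v^k-v^{k-1}|\}=\tau.\]
Hence the piecewise linear curve that takes the value $v^k$ at $k\tau$ is $l$-Lipschitz. By the
Arzel\`a--Ascoli theorem, these curves converge locally uniformly to an $l$-Lipschitz curve $v$ along a
sequence $\tau\to0$. For $s>0$ and $k=\lceil s/\tau\rceil$, both $v^{k-1}$ and $v^k$ tend to $v(s)$, and
$z^k$ tends to $z(s)$. The inclusion follows, because the graph of $G$ is closed.

If $s\ge|r|/(1-l)$, then $|v(s)-x|\le|r|+ls\le s$. Thus $z(s)=v(s)$ and $y\in\Phi(z(s))$.
\end{proof}

The set $\Phi^{-1}(y)$ is the fixed point set of the contraction $z\mapsto y-G(z)$. The next statement is
therefore a special case of a theorem of Ricceri \cite{Ric}. A direct proof is given in
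\cite[Proposition 3]{R}.

\begin{proposition} \label{ricceri}
If $l<1$ and $G$ has convex values, then $\Phi^{-1}(y)$ is path-connected for every $y\in\R^d$.
\end{proposition}

Without convexity, a component of $\Phi^{-1}(y)$ may lie deep inside the set that is being propagated.
The following identity shows that for $l\le1/3$ such a component can still be detected from the boundary.
It is the continuous model for Section 5. The sets in braces are the nontangential approach regions
familiar from harmonic analysis.

\begin{proposition} \label{continuous}
If $l\le1/3$ and $X\subset\R^d$ is nonempty and compact, then
\[\Phi(X)=\bigcup_{b\in\partial X}\Big(\{w\in X:|w-b|\le2\dist(w,\partial X)\}+G(b)\Big).\]
\end{proposition}
\begin{proof}
Let $y\in w+G(b)$ with $w\in X$ and $|w-b|\le2s$, where $s:=\dist(w,\partial X)$. Then
$\dist(y,\Phi(w))\le2ls\le(1-l)s$, and Proposition \ref{curve} provides a preimage of $y$ in
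$B_s(w)\subset X$.

Conversely, let $y\in\Phi(z)$ with $z\in X$, and let $b\in\partial X$ be nearest to $z$. There is
$w\in y-G(b)$ with $|w-z|\le l|z-b|$. Then $w\in X$ and
\[|w-b|\le(1+l)|z-b|\le2(1-l)|z-b|\le2\dist(w,\partial X).\qedhere\]
\end{proof}

\section{The fully discrete Euler map}

Two points of $\Z^d$ are \emph{neighbors} if their distance is at most $1$, and a \emph{chain} is a
sequence in which consecutive points are neighbors. A set is \emph{chain-connected} if any two of its
points are joined by a chain within the set. For finite $A\subset\Z^d$, we define
\begin{align*}
\partial^0A&:=\{x\in A: x\text{ has a neighbor outside }A\},\\
\partial^1A&:=\{x\in\Z^d\setminus A: x\text{ has a neighbor in }A\},\\
\F(A)&:=\{(p,e): p\in A,\ e\text{ a direction},\ p+e\notin A\}.
\end{align*}
The first two sets are the layers stored in \cite{R}, and the elements of the third are the \emph{faces}
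of $A$. A chain can enter or leave $A$ only by a step between $\partial^0A$ and $\partial^1A$.

Throughout, $M\subset\Z^d$ is nonempty and finite, and $\Psi$ satisfies \eqref{scheme}. We write
\[P(y):=\{x\in\Z^d:y\in\Psi(x)\}.\]

Rounding a point to the grid may increase the distance of its image from $y$ by $\alpha$. This loss can be
avoided by sampling the curve from Proposition \ref{curve} at half-integer times. At these times, every
component either has zero residual or can be rounded in the direction of its residual.

\begin{proposition} \label{descent}
Let $l<1$, $x\in\Z^d$, $y\in\R^d$ and $r\in y-\Phi(x)$. There are a chain $x=x^0,x^1,x^2,\ldots$ and vectors
$r^n\in y-\Phi(x^n)$ with the following properties.
\begin{itemize}
\item[a)] We have $|r^n_i|\le\max\{\alpha,|r_i|-n(1-l)\}$ for all $n$ and $i$.
\item[b)] Let $e$ be a direction. If $\langle r,e\rangle<1-\alpha$, then $\langle x^1-x,e\rangle\le0$.
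If $\langle r,e\rangle>\alpha$, then $\langle x^1-x,e\rangle=1$ and $\langle r^1,e\rangle\ge-\alpha$.
\item[c)] For all large $n$, the cube $B_{1/2}(x^n)$ meets $\Phi^{-1}(y)$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $r^0:=r$, and take $v$ and $z$ from Proposition \ref{curve}. For $n\ge1$, let $v^n:=v(n-\frac12)$ and
$z^n:=z(n-\frac12)$, choose $u^n\in\Z^d$ with $|u^n-v^n|\le\frac12$, and define $x^n:=\Pi_nu^n\in\Z^d$.
The integer $|u^{n+1}-u^n|$ is at most $1+l<2$. By \eqref{clamp} and $|x^1-x|\le1$, we obtain a chain.

If $|v_i^n-x_i|\le n-\frac12$, then $z_i^n=v_i^n$ and $x_i^n=u_i^n$. Otherwise
$z_i^n=x_i\pm(n-\frac12)$ and $x_i^n=x_i\pm n$, where the sign is that of $v_i^n-x_i$. In both cases,
\[|x_i^n-z_i^n|\le\tfrac12,\qquad |v_i^n-x_i^n|\le\max\{\tfrac12,|v_i^n-x_i|-n\}.\]
The first inequality implies c). As $y-v^n\in G(z^n)$, it also yields $r^n\in y-\Phi(x^n)$ with
\[|r^n-(v^n-x^n)|\le l/2.\]
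Now a) follows from the second inequality and $|v_i^n-x_i|\le|r_i|+l(n-\frac12)$.

For b), recall that $|v^1-x-r|\le l/2$. If $\langle r,e\rangle<1-\alpha$, then
$\langle v^1-x,e\rangle<\frac12$, so that $\langle u^1-x,e\rangle\le0$ and $\langle x^1-x,e\rangle\le0$.
If $\langle r,e\rangle>\alpha$, then $\langle v^1-x,e\rangle>\frac12$. Hence $\langle x^1-x,e\rangle=1$ and
$\langle r^1,e\rangle\ge-\frac12-\frac l2=-\alpha$.
\end{proof}

In particular, every discrete preimage is linked to a true one.

\begin{corollary} \label{link}
Let $l<1$, $l+\beta\le1$ and $y\in\Z^d$. Then $P(y)$ is finite and contains
\[P_0(y):=\{x\in\Z^d:B_{1/2}(x)\cap\Phi^{-1}(y)\ne\emptyset\}.\]
Every point of $P(y)$ is joined to $P_0(y)$ by a chain in $P(y)$.
\end{corollary}
\begin{proof}
Every $x\in P(y)$ satisfies $|x|\le|y|+\alpha+\beta+\max_{g\in G(0)}|g|+l|x|$, so $P(y)$ is finite.
As $\Phi$ is $(1+l)$-Lipschitz, we have $\dist(y,\Phi(x))\le\alpha$ for $x\in P_0(y)$. Finally, for
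$x\in P(y)$ we can apply Proposition \ref{descent} with $|r|\le\alpha+\beta$, and then $|r^n|\le\alpha$
for all $n\ge1$.
\end{proof}

The next proposition leads from $P(p)$ to $P(p+e)$ by steps that advance in the direction $e$.

\begin{proposition} \label{climb}
Let $l<1$ and $l+\beta\le1$. Let $x\in P(p)$, let $e$ be a direction, and put $q:=p+e$. Choose
$\phi\in\Phi(x)$ with $|p-\phi|\le\alpha+\beta$, and let $x'$ be the point $x^1$ from
Proposition \ref{descent} with $y=q$ and $r=q-\phi$. Then
\begin{equation} \label{successor}
x'\in P(q),\qquad\text{or}\qquad x'\in P(p)\ \text{ and }\ \langle x'-x,e\rangle=1.
\end{equation}
\end{proposition}
\begin{proof}
By symmetry, we may take $e=e_1$. Since $\beta\le1-l$, Proposition \ref{descent} a) gives
$|r_i^1|\le\alpha$ whenever $|r_i|\le\alpha+\beta$. This applies to all $i\ge2$. If it applies to $i=1$
as well, then $x'\in P(q)$. Otherwise $\alpha+\beta<r_1\le\alpha+\beta+1$, and parts a) and b) yield
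$x'_1=x_1+1$ and $-\alpha\le r^1_1\le\alpha+1$. As $2\alpha\ge1$, we have $|r^1|\le\alpha$ or
$|r^1-e|\le\alpha$. Thus $x'\in P(q)$ or $x'\in P(p)$.
\end{proof}

We call a neighbor $x'$ of $x$ with property \eqref{successor} a \emph{successor} of $x$ for $(p,e)$.
It follows that the inner layer generates all faces of the image. Consider the set of candidates
\[S:=\bigcup_{b\in\partial^0M}\F(\Psi(b)).\]

\begin{corollary} \label{candidates}
If $l<1$ and $l+\beta\le1$, then
\[\F(\Psi(M))=\{(p,e)\in S:p+e\notin\Psi(M)\}.\]
\end{corollary}
\begin{proof}
Given a face $(p,e)$ of $\Psi(M)$, choose $x\in M\cap P(p)$ with maximal $\langle x,e\rangle$. In either
case of \eqref{successor}, a successor of $x$ lies outside $M$. Hence $x\in\partial^0M$, and $(p,e)$ is a
face of $\Psi(x)$. The other inclusion is clear.
\end{proof}

It remains to decide for each candidate whether $p+e\in\Psi(M)$. In the cost estimates, $d$ is fixed,
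arithmetic operations and comparisons have unit cost, and an \emph{evaluation} at $x$ returns the list
$\F(\Psi(x))$. The following lemma records the standard scan-line technique.

\begin{lemma} \label{scan}
Let $A_1,\ldots,A_k\subset\Z^d$ be nonempty finite sets with $N$ faces in total.
\begin{itemize}
\item[a)] The lists $\F(A_j)$ and the pairs $(\partial^0A_j,\partial^1A_j)$ can be computed from each other
in $O(N\log N)$ operations.
\item[b)] From the faces, $O(N\log N)$ operations produce a decomposition of each $A_j$ into at most
$\#\F(A_j)$ grid segments parallel to $e_1$. Afterwards, membership in $A_j$ or in $\bigcup_jA_j$ can be
tested in $O(\log N)$ operations.
\end{itemize}
\end{lemma}
\begin{proof}
a) The faces of $A$ are the pairs $(p,e)$ with $p\in\partial^0A$ and $p+e\in\partial^1A$. Conversely, let
$a\in A$ and $a'\notin A$ be neighbors. Changing $a$ into $a'$ one component at a time, we find a face
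$(p,e)$ with $a,a'\in B_1(p)$. It is therefore enough to determine $A\cap B_1(p)$ for every face $(p,e)$.
This takes a bounded number of searches in the sorted list of faces, because membership changes along a
grid line exactly when a face is crossed.

b) Sort the faces with directions $\pm e_1$ along the grid lines parallel to $e_1$. They mark the ends of
the segments. The number of sets containing $q$ equals the number of faces $(q+ne_1,e_1)$ with $n\ge0$
minus the number of faces $(q+ne_1,-e_1)$ with $n\ge1$, counted with multiplicity. It can be read off from
partial sums by binary search.
\end{proof}

\section{Convex right-hand sides}

In this section, $G$ has convex values. The idea of using connected preimages to remove spurious
boundary points is due to \cite[Proposition 7]{R}. Together with Proposition \ref{climb}, it reduces the
decision to the position of a single point.

\begin{proposition} \label{side}
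Let $l<1$ and $l+\beta\le1$, and let $q\in\Z^d\setminus\Psi(\partial^0M)$.
\begin{itemize}
\item[a)] Either $P(q)\subset M$ or $P(q)\cap M=\emptyset$.
\item[b)] Let $q=p+e$ with a direction $e$, and let $x\in P(p)$ satisfy
$\langle x,e\rangle\ge\langle b,e\rangle$ for all $b\in P(p)\cap\partial^0M$. If $x'$ is a successor of $x$,
then $x'\notin\partial^0M$, and $q\in\Psi(M)$ holds if and only if $x'\in M$.
\end{itemize}
\end{proposition}
\begin{proof}
a) Suppose that $P_0(q)$ splits into two nonempty parts such that no point of one is a neighbor of a point
of the other. Their $\frac12$-neighborhoods are disjoint compact sets that cover $\Phi^{-1}(q)$ and both
meet it, contrary to Proposition \ref{ricceri}. Hence $P_0(q)$ is chain-connected, and so is $P(q)$ by
Corollary \ref{link}. The claim follows, because $P(q)$ avoids $\partial^0M$.

b) Starting with $x'$, take successors until $P(q)$ is reached. This process ends, because $P(p)$ is finite.
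Every point of the resulting chain lies in $P(q)$, or it lies in $P(p)$ and strictly further in the
direction $e$ than $x$. Thus the chain avoids $\partial^0M$, and its last point belongs to $M$ if and only
if $x'$ does. Now apply a).
\end{proof}

If $\beta=0$, the set $\Psi(x)$ reveals the approximate position of a successor. A \emph{block} is a product
of $d$ sets, each of which consists of one integer or of two consecutive integers. Any two points of a
block are neighbors.

\begin{proposition} \label{block}
Let $l<1$, $\beta=0$, $(p,e)\in\F(\Psi(x))$ and $q:=p+e$. Let $E$ be a block that is maximal with respect to
inclusion subject to
\begin{equation} \label{E}
p\in E\subset\Psi(x)\cap(p+e^\perp).
\end{equation}
Then the block $x+q-E$ contains a successor of $x$ for $(p,e)$.
\end{proposition}
\begin{proof}
Let $I,I'\subset\R$ be intersecting closed intervals, and let $J\subset\R^{d-1}$ be convex. A convex set that
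meets $I\times J$ and $I'\times J$ also meets $(I\cap I')\times J$, as one sees by joining two such points.
The convex set $\Phi(x)$ meets $B_\alpha(u)$ for every $u\in E$. Applying the observation to one component
after the other, we find $\phi\in\Phi(x)$ with $E\subset B_\alpha(\phi)$. Since $\alpha<1$, the set
$B_\alpha(\phi)\cap\Z^d\cap(p+e^\perp)$ is a block. It satisfies \eqref{E} and is thus equal to $E$.

Let $x'$ be the successor given by Proposition \ref{climb} for this $\phi$, and put $r:=q-\phi$ and
$u:=q-(x'-x)$. As $|p-\phi|\le\alpha<|q-\phi|$, we have $\langle r,e\rangle>\alpha$. Therefore
$\langle x'-x,e\rangle=1$ and $u\in p+e^\perp$. Let $e'\perp e$ be a direction with
$\langle x'-x,e'\rangle=1$. Proposition \ref{descent} b) and $|p-\phi|\le\alpha$ give
$1-\alpha\le\langle r,e'\rangle\le\alpha$, so that
$|\langle u-\phi,e'\rangle|=|\langle r,e'\rangle-1|\le\alpha$. All other components of $u$ agree with those
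of $p$. Hence $|u-\phi|\le\alpha$ and $u\in E$.
\end{proof}

We arrive at the following method. It uses step 3a if $\beta=0$ and step 3b if $\beta>0$, although 3b is
valid in both cases.

\bigskip

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm A.} The input is $(\partial^0M,\partial^1M)$. Let $D:=\partial^0M$ if step 3a is used, and
$D:=\partial^0M\cup\partial^1M$ if step 3b is used.
\begin{itemize}
\item[1.] Evaluate $\F(\Psi(x))$ for $x\in D$, and form $S$.
\item[2.] Discard all $(p,e)\in S$ with $p+e\in\Psi(\partial^0M)$. For every remaining pair, put $q:=p+e$ and
choose $x\in D$ with $(p,e)\in\F(\Psi(x))$ and maximal $\langle x,e\rangle$.
\item[3a.] Choose a maximal block $E$ with \eqref{E}. Discard $(p,e)$ if $x+q-E\subset M$.
\item[3b.] Discard $(p,e)$ if $q\notin\Psi(\partial^1M)$ and $x\in\partial^0M$.
\item[4.] Convert the remaining faces into two layers by Lemma \ref{scan}.
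\end{itemize}
\end{minipage}}

\bigskip

\begin{theorem} \label{thm:convex}
Let $G$ have convex values, and let $l+\beta\le1$. For every nonempty finite $M\subset\Z^d$, Algorithm A returns
$\partial^0\Psi(M)$ and $\partial^1\Psi(M)$. Apart from the evaluations, it needs $O(W\log W)$ operations,
where $W:=\sum_{x\in D}\#\F(\Psi(x))$ and the constant depends only on $d$.
\end{theorem}
\begin{proof}
\emph{Case 1: $l<1$.} By Corollary \ref{candidates}, we must show that a pair that survives step 2 is discarded
if and only if $q\in\Psi(M)$.

Consider step 3a. As $q\notin\Psi(D)$, the point $x$ maximizes $\langle\cdot,e\rangle$ on $P(p)\cap D$.
By Proposition \ref{block}, it has a successor $x'\in x+q-E$, and $x'\notin\partial^0M$ by
Proposition \ref{side} b). All points of this block are neighbors of $x'$. Hence $x+q-E\subset M$ is equivalent
to $x'\in M$, and thus to $q\in\Psi(M)$.

Consider step 3b. If $q\in\Psi(\partial^1M)$, then $q\notin\Psi(M)$ by Proposition \ref{side} a). Otherwise
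$q\notin\Psi(D)$, and again $x$ maximizes $\langle\cdot,e\rangle$ on $P(p)\cap D$. By \eqref{successor}, a
successor $x'$ lies outside $D=\partial^0M\cup\partial^1M$. Therefore $x\in M$ is equivalent to $x'\in M$, and
Proposition \ref{side} b) applies.

\medskip

\emph{Case 2: $l=1$.} Here $\beta=0$ and $\alpha=1$. Choose $\epsilon>0$ such that
$B_{1+2\epsilon}(\Phi(x))\cap\Z^d=\Psi(x)$ for all $x$ in the finite set $M\cup\partial^1M$. Then choose
$\lambda\in(0,1)$ such that $\lambda G(x)$ and $G(x)$ have Hausdorff distance at most $\epsilon$ for these $x$.
On $M\cup\partial^1M$, we obtain
\[\Psi(x)=B_{1+\epsilon}(x+\lambda G(x))\cap\Z^d.\]
The right-hand side is the discrete Euler map, with tolerance zero, of the $\lambda$-Lipschitz convex-valued
mapping $B_{\epsilon+(1-\lambda)/2}(\lambda G(\cdot))$. The algorithm does not refer to $l$, so Case 1 applies.

\medskip

Finally, $\#\partial^0M\le W$, because all images are nonempty. Sorting the faces yields the maximizers in
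step 2, and every candidate requires a bounded number of membership tests. The cost estimate follows from
Lemma \ref{scan}.
\end{proof}

\begin{remark}
With step 3b, the theorem remains true if the values of $\Psi$ lie in a finer grid $\rho'\Z^d$ with
$\rho'<1$, as in \cite[Theorem 4.8]{RW2}. Faces of images are then formed with $q=p+\rho'e$. The step length
enters the argument only in Proposition \ref{climb}, whose proof needs nothing more than $\rho'\le2\alpha$.
\end{remark}

\section{Nonconvex right-hand sides}

We first transfer Proposition \ref{continuous} to the grid, and then reduce the resulting union to one that
can be handled efficiently.

\subsection{A representation of the discrete image}

Define the depth of a point $z\in\R^d$ by
\[\delta(z):=\dist(z,\Z^d\setminus M)-1.\]
This function is $1$-Lipschitz and takes integer values on $\Z^d$. A grid point $x$ belongs to $M$ if and only
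if $\delta(x)\ge0$, and to $\partial^0M$ if and only if $\delta(x)=0$. For $a\in\Z^d$ and $b\in\partial^0M$, let
\[\Theta(a):=\Psi(a)-a,\qquad \Gamma(b):=\{w\in M:|w-b|\le2\delta(w)\}.\]

\begin{lemma} \label{nearest}
If $z\in\R^d$ and $\delta(z)\ge\frac12$, there is $b\in\partial^0M$ with $|z-b|=\delta(z)$. In particular,
$\delta=\dist(\cdot,\partial^0M)$ on $M$.
\end{lemma}
\begin{proof}
Take $u\in\Z^d\setminus M$ with $|z-u|=\delta(z)+1$. Put $b_i:=u_i+\sign(z_i-u_i)$ if $|z_i-u_i|>\frac12$, and
$b_i:=u_i$ otherwise. Then $|z-b|\le\max\{\frac12,\delta(z)\}=\delta(z)$. Hence $b\in M$, and $b$ is a neighbor of
$u$. No point of $\partial^0M$ is closer to $z$, because $\delta$ is $1$-Lipschitz.
\end{proof}

The image of a point may be translated to any point of sufficient depth without leaving $\Psi(M)$.

\begin{proposition} \label{sound}
Let $l<1$ and $a,w\in\Z^d$. If $\beta+l|w-a|\le(1-l)\delta(w)$, then $w+\Theta(a)\subset\Psi(M)$.
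\end{proposition}
\begin{proof}
Put $n:=\delta(w)\ge0$. Every $y\in w+\Theta(a)$ satisfies
\[\dist(y,\Phi(w))\le\alpha+\beta+l|w-a|\le\alpha+n(1-l).\]
Proposition \ref{descent} provides a grid point $x^n$ with $|x^n-w|\le n$ and $\dist(y,\Phi(x^n))\le\alpha$.
Thus $x^n\in M$ and $y\in\Psi(x^n)$.
\end{proof}

In the converse direction, the rounding errors are absorbed by the integrality of the depth.

\begin{proposition} \label{cover}
Let $3l+\beta\le1$ and $y\in\Psi(M)$. There are $b\in\partial^0M$, $w\in\Gamma(b)$ and $x\in M\cap P(y)$ such that
$y\in w+\Theta(b)$ and $|w-b|\le2\delta(x)$.
\end{proposition}
\begin{proof}
If $y\in\Psi(b)$ for some $b\in\partial^0M$, take $x=w=b$. Otherwise $P(y)$ avoids $\partial^0M$, so a chain in
$P(y)$ cannot leave $M$. By Corollary \ref{link}, there are $x\in M\cap P(y)$ and $z\in\Phi^{-1}(y)$ with
$\delta(x)\ge1$ and $|z-x|\le\frac12$. Put $s:=\delta(z)-\frac12\in[0,\delta(x)]$. Lemma \ref{nearest} yields
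$b\in\partial^0M$ with $|z-b|=s+\frac12$. We have $s>0$, since otherwise $b\in P_0(y)\subset P(y)$.

As $z\in y-G(z)$, there is $v\in y-G(b)$ with $|v-z|\le l(s+\frac12)$. Put $\mu:=ls+\frac12$. The intervals
\[[v_i-\alpha,v_i+\alpha]\quad\text{and}\quad(z_i-\mu,z_i+\mu)\]
are both longer than $1$, and their midpoints are at most $l(s+\frac12)=\alpha+\mu-1$ apart. So one of them
contains the other, or they intersect in a half-open interval of length at least $1$. In either case they share
an integer $w_i$. The resulting grid point $w$ satisfies
\[|w-v|\le\alpha,\qquad|w-z|<ls+\tfrac12.\]
The first inequality gives $\dist(y-w,G(b))\le\alpha$, and hence $y-w\in\Theta(b)$. The second gives
\[\delta(w)>(1-l)s>0,\qquad|w-b|<(1+l)s+1.\]
Since $1+l\le2(1-l)$, we conclude that $|w-b|<2\delta(w)+1$ and $|w-b|<2\delta(x)+1$. All these numbers are
integers, and the claim follows.
\end{proof}

\begin{theorem} \label{thm:cone}
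Let $G$ have arbitrary nonempty compact values, and let $3l+\beta\le1$. Then every nonempty finite $M\subset\Z^d$
satisfies
\[\Psi(M)=\bigcup_{b\in\partial^0M}\big(\Gamma(b)-b+\Psi(b)\big).\]
In particular, $\Psi(M)$ is determined by $M$ and the faces of the sets $\Psi(b)$ with $b\in\partial^0M$.
\end{theorem}
\begin{proof}
Proposition \ref{cover} gives one inclusion. For the other, let $w\in\Gamma(b)$. If $\delta(w)=0$, then $w=b$ and
$w+\Theta(b)=\Psi(b)$. If $\delta(w)\ge1$, then
\[\beta+l|w-b|\le(1-3l)\delta(w)+2l\delta(w)=(1-l)\delta(w),\]
and Proposition \ref{sound} applies. The faces determine $\Psi(b)$ by Lemma \ref{scan}.
\end{proof}

\subsection{Application of a Whitney covering}

The sets $\Gamma(b)$ are too large to be listed. Following the idea of Whitney's decomposition \cite{W}, we
replace them by cubes whose size is proportional to their depth. There are two variants:
\begin{itemize}
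\item[(I)] $l<1/3$, $3l+\beta\le1$ and $K:=\lceil4/(1-3l)\rceil$;
\item[(II)] $l<1$, $l+\beta\le1$ and $K:=\lceil4/(1-l)\rceil$.
\end{itemize}
We define a collection $\Q$ of pairs $(a,Q)$, each consisting of an \emph{anchor} $a\in M$ and a cube $Q$ of grid
points.

The \emph{near pairs} in variant (I) are all $(b,\{w\})$ with $b\in\partial^0M$, $w\in\Gamma(b)$ and
$|w-b|\le4K$. In variant (II), they are all $(x,\{x\})$ with $x\in M$ and $\delta(x)<2K$.

There is one \emph{far pair} for every $\sigma\in\{1,2,4,\ldots\}$ and every $m\in\sigma\Z^d$ with
$K\sigma\le\delta(m)\le5K\sigma$. Its anchor is a point $a\in\partial^0M$ with $|a-m|=\delta(m)$ in variant (I),
and $a=m$ in variant (II). Its cube is
\[Q:=B_R(m)\cap\Z^d,\qquad R:=l|a-m|+3\sigma.\]

\begin{proposition} \label{whitney}
In both variants, $\Psi(M)=\bigcup_{(a,Q)\in\Q}(Q+\Theta(a))$.
\end{proposition}
\begin{proof}
Near pairs contribute subsets of $\Psi(M)$, by Theorem \ref{thm:cone} in variant (I) and trivially in variant (II).
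For a far pair and $w\in Q$, we have
\begin{align*}
(1-l)\delta(w)-l|w-a|&\ge(1-l)\delta(m)-l|a-m|-R\\
&=(1-l)\delta(m)-2l|a-m|-3\sigma\ge\sigma\ge\beta
\end{align*}
by the choice of $K$. Thus $Q+\Theta(a)\subset\Psi(M)$ by Proposition \ref{sound}.

Conversely, let $y\in\Psi(M)$. If $\delta<2K$ on $M\cap P(y)$, then $y$ is covered by a near pair; in variant (I)
this follows from Proposition \ref{cover}. Otherwise, choose $x\in P(y)$ and a power of two $\sigma\ge1$ with
$2K\sigma\le\delta(x)<4K\sigma$, and take $m\in\sigma\Z^d$ with $|m-x|\le\sigma/2$. Then $\sigma$ and $m$ define a
far pair $(a,Q)$. There are $g\in G(a)$ with $|y-x-g|\le\alpha+\beta+l|x-a|$ and $w\in\Z^d$ with
$|y-w-g|\le\frac12$. Hence $y-w\in\Theta(a)$, and because of $\alpha+\beta\le\frac32$,
\[|w-m|\le\tfrac12+\alpha+\beta+l|a-m|+(1+l)\tfrac\sigma2\le l|a-m|+2+\sigma\le R.\qedhere\]
\end{proof}

This leads to the second method.

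\bigskip

\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textbf{Algorithm B.} The input is $(\partial^0M,\partial^1M)$.
\begin{itemize}
\item[1.] Construct $\Q$, and let $D\supset\partial^0M$ be the set of its anchors.
\item[2.] Evaluate $\F(\Psi(a))$ for $a\in D$, and form $S$.
\item[3.] Discard all $(p,e)\in S$ with $p+e\in Q+\Theta(a)$ for some $(a,Q)\in\Q$.
\item[4.] Convert the remaining faces into two layers by Lemma \ref{scan}.
\end{itemize}
\end{minipage}}

\bigskip

For step 3 we use a result of Bentley \cite{B}. Given at most $N$ data points and $N$ query points in $\R^d$,
one can count for all queries the data points that are componentwise below them in $O(N\log^dN)$ operations.

\begin{theorem} \label{thm:fast}
Let $G$ have arbitrary nonempty compact values, and let $M\subset\Z^d$ be nonempty and finite. Under the assumptions
of variant (I) or (II), Algorithm B returns $\partial^0\Psi(M)$ and $\partial^1\Psi(M)$. In variant (I) we have
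$D=\partial^0M$, and in variant (II)
\[\#D=O\big(\#\partial^0M\cdot\log(2+\diam M)\big).\]
Apart from the evaluations, the algorithm needs $O(W\log^{d+1}(W+\diam M))$ operations, where
$W:=\sum_{a\in D}\#\F(\Psi(a))$. The constants depend only on $d$ and $K$.
\end{theorem}
\begin{proof}
Correctness follows from Corollary \ref{candidates} and Proposition \ref{whitney}.

Since $\delta\le\diam M$ on $M$, only $J=O(\log(2+\diam M))$ scales $\sigma$ have to be inspected, among them
$\sigma=1$. For each scale and each $b\in\partial^0M$, list the at most $(10K+1)^d$ points of
$\sigma\Z^d\cap B_{5K\sigma}(b)$. Sorting gives a nearest point of $\partial^0M$ for every listed point, and
Lemma \ref{scan} tells whether it belongs to $M$. By Lemma \ref{nearest}, this determines its depth, and hence all
near and far pairs. There are $O(J\,\#\partial^0M)$ pairs, and each anchor occurs in $O(J)$ of them.

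By Lemma \ref{scan} b), each set $Q+\Theta(a)$ is a union of at most $\#\F(\Psi(a))$ axis-parallel boxes of grid
points. Step 3 thus tests at most $W$ points against $O(JW)$ boxes. The indicator function of a box is a signed sum
of $2^d$ indicator functions of orthants. So $2^d$ applications of Bentley's algorithm count the boxes containing
each point, at a cost of $O(JW\log^d(JW))$. This bound also covers the other steps.
\end{proof}

\section{Examples}

We finally show that the conditions in Theorems \ref{thm:convex} and \ref{thm:cone} cannot be relaxed by any choice
of algorithm. Fix $d\ge1$, $l>0$ and $\beta\ge0$. We call $D\subset\Z^d$ \emph{insufficient} for $M$ if there are
$l$-Lipschitz mappings $G$ and $\tilde G$ with discrete Euler maps $\Psi$ and $\tilde\Psi$ such that
\[\Psi=\tilde\Psi\ \text{ on }D,\qquad\Psi(M)\ne\tilde\Psi(M).\]
By Lemma \ref{scan}, the two images have different pairs of layers. No method that sees only $M$, the parameters
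and the values of $\Psi$ on $D$ can then be correct for both.

\begin{theorem} \label{thm:sharp}
\begin{itemize}
\item[a)] If $l>1$, then $\Z^d\setminus\{x^*\}$ is insufficient for every finite $M$ and every $x^*\in M$, even for
single-valued mappings.
\item[b)] If $l+\beta>1$, then $\{x\in\Z^d:\delta(x)\le0\}$ is insufficient for some cube $M$, even for single-valued
mappings.
\item[c)] If $l>1/3$, then for every $k\ge0$, the set $\{x\in\Z^d:\delta(x)\le k\}$ is insufficient for some cube $M$.
\item[d)] If $3l+\beta>1$, then $\{x\in\Z^d:\delta(x)\le0\}$ is insufficient for some cube $M$.
\end{itemize}
In a) and c), the mappings $G$ and $\tilde G$ themselves agree on the insufficient set.
\end{theorem}
\begin{proof}
We specify the Euler maps $\Phi$ and $\tilde\Phi$. Unless stated otherwise, $\Psi$ and $\tilde\Psi$ are the smallest
maps permitted by \eqref{scheme}. In all examples, $0\in\tilde\Psi(M)\setminus\Psi(M)$.

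\medskip

a) Take $\Phi(x):=-(\alpha+l-1)e_1$ and
\[\tilde\Phi(x):=\Phi(x)+(l-1)\max\{0,1-|x-x^*|\}\,e_1.\]
Then $G$ and $\tilde G$ are $l$-Lipschitz and agree on $\Z^d\setminus\{x^*\}$. We have $|\Phi(x)|>\alpha$ for all $x$,
whereas $|\tilde\Phi(x^*)|=\alpha$. This also proves the other statements for $l>1$, so we assume $l\le1$ from now on.

\medskip

b) Take $M:=\{-1,0,1\}^d$ and $\Phi(x)=\tilde\Phi(x):=(1-l)x-(\alpha+\beta)e_1$. On $M$, we have
$|\Phi(x)|\ge\alpha+\beta-(1-l)>\alpha$. As $|\Phi(0)|=\alpha+\beta$, we may put $\tilde\Psi(0):=\Psi(0)\cup\{0\}$ and
$\tilde\Psi:=\Psi$ elsewhere.

\medskip

The last two examples share one construction. Write $\xi:=x-(\frac12,\ldots,\frac12)$. For an integer $n\ge1$ and
$\epsilon>0$, put
\[M:=\{x\in\Z^d:|\xi|\le n+\tfrac12\},\qquad c:=1+(1-l)n+\epsilon,\]
and define $\Phi(x):=(1-l)\xi+\{v\in\R^d:|v|=c\}$ as well as
\[\tilde\Phi(x):=\begin{cases}\Phi(x)\cup\{(1+l)\xi\},&2l|\xi|\le c,\\ \Phi(x),&2l|\xi|\ge c.\end{cases}\]
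The two cases agree where $2l|\xi|=c$. The mappings $G$ and $\tilde G$ are $l$-Lipschitz on each of the two regions,
and hence, by subdividing segments, on $\R^d$. Moreover,
\begin{equation} \label{sphere}
\dist(q,\Phi(x))=\big|\,|q-(1-l)\xi|-c\,\big|\quad\text{for all }q\in\R^d.
\end{equation}
Thus $\dist(0,\Phi(x))\ge\alpha+\epsilon$ on $M$. At $x=0$, we have $|\xi|=\frac12$ and $2l|\xi|\le c$, so that
$0\in\tilde\Psi(0)$.

\medskip

c) Let $\epsilon=1$. As $1-l<2l$, we can choose $n$ so large that $c\le2l(n-k)$. Grid points with $\delta(x)\le k$
satisfy $|\xi|\ge n-k$, and therefore $\Phi(x)=\tilde\Phi(x)$.

\medskip

d) Let $n=1$ and $\epsilon=3l+\beta-1$, so that $c=1+2l+\beta$. Enlarge $\Psi$ by setting $\Psi(x):=\tilde\Psi(x)$
whenever $\delta(x)\le0$, that is, whenever $|\xi|=j+\frac12$ with $j\ge1$. We must check that every added point $q$ is
nonzero and permitted by \eqref{scheme}. For such a point, $|q-(1+l)\xi|\le\alpha$ and $2l|\xi|\le c$. By symmetry,
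assume that $\xi_1=j+\frac12$. Then $q_1\ge(1+l)j>j$, so $q_1\ge j+1$ and $q\ne0$. Furthermore,
\[c-\alpha-\beta=\alpha+l\le j+1-(1-l)(j+\tfrac12)\le|q-(1-l)\xi|\le c+\alpha.\]
By \eqref{sphere}, we have $\dist(q,\Phi(x))\le\alpha+\beta$, as required.
\end{proof}

Part c) shows that for $l>1/3$, the evaluations at large depth in variant (II) cannot be dispensed with. The blowup
$\alpha$ chosen in \cite{R} cannot be reduced either.

\begin{remark}
Let $l\le1$, $G(x):=\frac12e_1$ and $\tilde G(x):=(\frac12+l\psi(x))e_1$, where $\psi$ is the $1$-Lipschitz function
\[\psi(x):=\max\{0,\tfrac12-|x-e_1|\}-\max\{0,\tfrac12-|x|\}.\]
These mappings agree at all grid points except $0$ and $e_1$. The point $e_1$ has distance $\frac12$ from $\Phi(0)$,
but distance at least $\alpha$ from $\tilde\Phi(x)$ for every $x\in\Z^d$. With a blowup in $[\frac12,\alpha)$, a hole
can therefore be created in the image by points arbitrarily far from the boundary of $M$.
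\end{remark}

\end{document}
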